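# Optimal Lower Bounds for Linearizing Neural Networks with Sparse Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU layer is sparsely activated if few of its units fire on any one input. Awasthi, Dikkala, Kamath and Meka showed that a layer which is sparse on the whole Boolean hypercube is close to a low-degree polynomial under the uniform distribution. It can therefore be learned by a linear method.

We show that this advantage can disappear completely under other distributions. We construct a network with $s$ units on $O(s)$ inputs, with at most one unit active anywhere, whose sign has threshold degree exactly $s$. We deduce that linear classifiers need $(n/s)^{\Theta(s)}$ features to represent such networks on $n$ inputs. At linear width this is $2^{\Omega(n)}$, although the same networks are learnable from statistical queries in polynomial time under every distribution. For the uniform distribution, we determine the degree needed by the low-degree algorithm up to a factor of $\log^{1/3}s$.

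## 1 Introduction

In trained transformers, only a small fraction of the hidden units of an MLP block fire on a given input (Li et al., 2023). Awasthi et al. (2024) asked whether such activation sparsity makes a network easier to learn. Their main theorem concerns the following class.

**Definition 1 (Everywhere Sparse Networks).** Let $\sigma(t)=\max\{t,0\}$. The class $\mathcal E_{n,s,k}$ contains the networks
$$h(x)=\sum_{j=1}^s u_j\,\sigma(\phi_j(x)),\qquad \phi_j(x)=\langle w_j,x\rangle-b_j,$$
for which at most $k$ of the values $\phi_j(x)$ are positive at every $x\in\{-1,1\}^n$. The scales of $h$ are $W=\|u\|_\infty\max_j\|w_j\|_2$ and $B=\|u\|_\infty\max_j|b_j|$. Its *sign* $f_h(x)$ is $1$ if $h(x)>0$ and $-1$ otherwise.

They prove that, under the uniform distribution, these networks are approximated to squared error $\varepsilon$ by polynomials of degree
$$O\big((k^8W^4\log^4(ns)+k^6B^4\log s)/\varepsilon^2\big).\tag{1}$$
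The width enters only through its logarithm. They also prove hardness for general distributions, including a $2^{\Omega(\sqrt n)}$ statistical query (SQ) lower bound. Those hard networks, however, are sparse only on the support of the distribution, and many of their units fire together elsewhere on the cube. This leaves open whether sparsity on the whole cube keeps linear methods useful under every distribution.

Small absolute error is too demanding a test here, since one ReLU already needs degree $\Omega(n)$ for inverse polynomial error (Section 5). We instead ask whether a fixed set of features can express the sign $f_h$. By duality, this is the same as asking that some feature correlate with $f_h$ under each distribution. Degree one suffices for a single unit. The junta example of Awasthi et al. shows that $s$ units, only one of them active at a time, can require degree $\lfloor\log_2s\rfloor$. Our main result is that the right answer is $s$.

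**Theorem 2 (Informal; see Theorem 8).** *Let $s\le cn$ for a small constant $c>0$. The largest degree needed to represent the sign of a network in $\mathcal E_{n,s,1}$ is exactly $s$. The smallest number of features, of any kind, that represents all these signs is $(n/s)^{\Theta(s)}$. In particular, width $O(n)$ forces $2^{\Omega(n)}$ features.*

Every class on the cube has a representation with $2^n$ features, so the last bound is optimal up to the constant in the exponent. With fewer features, there is a target and a distribution for which least-squares regression returns a constant (Corollary 13). Units that compute conjunctions, as in the junta example, cannot give this result: at polynomial width they always admit $2^{\widetilde O(n^{1/3})}$ features (Klivans and Servedio, 2004).

**Learning with a router.** At linear width, the active regions of our networks are far apart. A learner can exploit this.

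**Theorem 3 (Informal; see Theorem 15).** *The networks that force $2^{\Omega(n)}$ features are SQ learnable in polynomial time under every distribution. If classification error $\varepsilon$ is allowed, $\mathrm{poly}(n/\varepsilon)$ random features suffice.*

Thus the gap between exact linear representation and distribution-free SQ learning is as large as it can be, up to the constant in the exponent. Our networks have polynomially bounded $W$ and $B$, but their weights have $O(s)$ bits and their margins are exponentially small. We show that separated networks of degree $\Omega(n)$ need this much precision.

**The uniform distribution.** We also find how far (1) itself can be lowered.

**Theorem 4 (Informal; see Theorem 17).** *Let $T=k^2W^2/\varepsilon$ and $L=\log(4s/k)$. Under the uniform distribution, degree $O(\min\{T,\,T^{2/3}L^{1/3}\})$ gives squared error $\varepsilon$. For $T$ above an absolute constant and $n$ large enough, degree $\Omega(T^{2/3}+\min\{T,L\})$ is necessary.*

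### 1.1 Related Work

Li et al. (2026) obtained nearly tight Rademacher bounds in the model of Awasthi et al. and studied how the domain of the sparsity promise affects them. Their results concern sample complexity.

The closest earlier result is Sherstov's (2013) proof that an intersection of two halfspaces can have threshold degree $\Omega(n)$. We borrow his device for simulating a real variable, which combines random weights modulo a large number with a unary counter. Bun, Mande and Thaler (2019) and Bun and Juvekar (2026) show that intersection can also greatly increase sign-rank. After complementation, these results concern unions of two *overlapping* regions. The overlap is essential, since a union of two disjoint halfspaces has degree at most two. Our task is to make many regions that never meet each contribute one unit of degree.

Razborov and Sherstov (2010) proved that polynomial-size DNFs need $2^{\Omega(n^{1/3})}$ features. Sherstov and Wu (2019) obtained $2^{\Omega(n^{1-\delta})}$ for constant-depth circuits. Neither result limits the number of active gates. Our passage from polynomials to arbitrary features is a primal form of the Razborov–Sherstov method, which builds on Forster (2002) and on pattern matrices (Sherstov, 2011). Symmetrization, and the use of zeros forced by a decision boundary, go back to Minsky and Papert (1969).

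Kamath, Montasser and Srebro (2020) separated exact from probabilistic dimension complexity by $2^{\Omega(n^{1/4})}$ versus $\mathrm{poly}(n/\varepsilon)$, using a function of Chattopadhyay and Mande (2018). Theorems 2 and 3 raise the first quantity to $2^{\Omega(n)}$. Barzilai (2026) gives another distribution-free separation between learned and fixed features. Our router uses the coordinate sampling of Indyk and Motwani (1998). Baykal et al. (2022) studied hashing as a model of sparse routing.

## 2 Preliminaries

For a function $P$ on a cube, let $\|P\|=\max_x|P(x)|$. Expectations are uniform unless stated otherwise, and $\widehat P(S)$ denotes a Fourier coefficient. We write $\Delta$ for Hamming distance, $\bar x_i=(1+x_i)/2$, and $|x|=\sum_i\bar x_i$.

The *threshold degree* $\deg_\pm(f)$ is the least degree of a polynomial $P$ with $fP>0$ everywhere. The *dimension complexity* $\mathrm{dc}(\mathcal F)$, or sign-rank, is the least $D$ for which there are vectors $U_x,V_f\in\mathbb R^D$ with $f(x)\langle U_x,V_f\rangle>0$ for all $x$ and all $f\in\mathcal F$. For a class of networks, $\mathrm{dc}$ refers to their signs.

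### 2.1 Polynomials and Linear Representations

**Claim 5.** *Let $1\le s\le n$ and $\Lambda\ge(2en/s)^s$. Let $P$ have degree at most $s$ on a cube of dimension at most $n$, and let $a$ be a point of that cube.*

1. *When $P$ is expanded in the variables $\mathbf 1\{x_i\ne a_i\}$, its absolute coefficients sum to at most $\Lambda\max_{\Delta(x,a)\le s}|P(x)|$. This quantity therefore bounds $\|P\|$.*
2. *$\|P\|\le\Lambda\,\mathbb E|P|$.*

*Proof.* By Möbius inversion, a coefficient of degree $i$ is a signed sum of $2^i$ values of $P$ within distance $i$ of $a$. Also $\sum_{i\le s}2^i\binom ni\le\Lambda$. For the second part, every Fourier coefficient is at most $\mathbb E|P|$ in absolute value. ∎

**Lemma 6 (Forster, 2002).** *If a class on a finite domain has dimension complexity $D$, then $U_x,V_f\in\mathbb R^D$ can be chosen to be unit vectors with $\mathbb E_x\,U_xU_x^\top=I/D$.*

The function $\lambda(p)=p\sqrt{\ln(8/p)}$ is increasing and concave on $[0,2]$.

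**Lemma 7 (Kane, 2014).** *If $H$ is the indicator of a halfspace of measure $p$ in $\{-1,1\}^n$, then $\sum_i\Pr[H(x)\ne H(x^{\oplus i})]=O(\sqrt n\,\lambda(p))$. Here $x^{\oplus i}$ is $x$ with bit $i$ flipped.*

## 3 Lower Bounds for Linearizing $\mathcal E_{n,s,1}$

**Theorem 8.** *There is an absolute constant $0<c\le10^{-6}$ such that, for all $s\ge1$ and $n\ge10^6s$,*
$$\max_{h\in\mathcal E_{n,s,1}}\deg_\pm(f_h)=s,\qquad (cn/s)^{s/2}\le\mathrm{dc}(\mathcal E_{n,s,1})\le(en/s)^s .$$
*The lower bounds hold for networks with all $u_j=1$, $W=O(\sqrt s)$, $B=O(s)$, and $O(s)$-bit parameters. Taking $s=\lfloor cn/4\rfloor$ gives dimension complexity $2^{\Omega(n)}$.*

Both lower bounds follow from the next lemma. It says that a low-degree polynomial cannot be large anywhere unless it is also large at a point where its sign is wrong.

**Lemma 9.** *Let $n_0=10^6s$. There is a network $h\in\mathcal E_{n_0,s,1}$, with parameters as in Theorem 8, such that every polynomial $P$ of degree less than $s$ with $f_hP\ge-1$ everywhere satisfies $\|P\|\le2^{186s}$.*

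In the construction, unit $j$ fires when a shared "radius" $r$ exceeds an affine function $\rho_j(y)$ of an "address" $y$. This can happen only when $y$ is near the $j$-th word of a code. Low-degree polynomials cannot distinguish $r$ from a real variable, so near that codeword they must almost vanish at $r=\rho_j(y)$. This near-identity extends from a Hamming ball to all addresses, including those where unit $j$ cannot fire. At such an address we obtain $s$ approximate roots in $r$, which is too many.

### 3.1 The Construction

Fix
$$m=1000s,\qquad q=2^{m/4}=2^{250s},\qquad \Lambda=2^{23s}.$$
Then $n_0=1000m$, $\Lambda\ge(2en_0/s)^s$ and $q\ge4\Lambda^{10}$. Split the input as
$$x=(y,v,z)\in\{-1,1\}^{991m}\times\{-1,1\}^{8m}\times\{-1,1\}^m .$$

Choose addresses $a_0,a_1,\dots,a_s$ at pairwise distance at least $330m$. Random addresses work, since by Hoeffding's inequality a given pair fails with probability at most $e^{-991m/18}$. Let $Y_j=\{y:\Delta(y,a_j)\le s\}$. The address $a_0$ will have no unit.

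For $\alpha\in\{0,\frac1q,\dots,\frac{q-1}q\}^m$ and $\beta\in[2m,3m]^s$, define
$$\xi(z)=\sum_i\alpha_i\bar z_i,\qquad \rho_j(y)=\beta_j+\Delta(y,a_j),\qquad h(y,v,z)=\sum_{j=1}^s\sigma\big(|v|+\xi(z)-\rho_j(y)\big).$$
Each pre-activation is affine, with weights in $[-\frac12,\frac12]$ and bias $O(s)$. The radius $|v|+\xi(z)$ is at most $9m$, so
$$\text{unit } j \text{ is active}\ \Longrightarrow\ \Delta(y,a_j)<7m.\tag{2}$$
Hence $h\in\mathcal E_{n_0,s,1}$. Rounding each $\beta_j$ down to a multiple of $1/q$ changes no active set and gives $O(s)$-bit parameters. We may therefore work with real $\beta_j$.

We choose $\alpha$ so that low-degree polynomials cannot detect the fractional part of $\xi$. The calculation is the one behind the leftover hash lemma.

**Lemma 10.** *There is a choice of $\alpha$ such that, for all $r\in q^{-1}\mathbb Z$ and all $g$ of degree at most $s$,*
$$\Big|\,\mathbb E_z\big[q\,\mathbf 1\{\xi(z)\equiv r \bmod 1\}\,g(z)\big]-\mathbb E_z\,g(z)\Big|\le\frac{\Lambda}{q}\,\|g\|.$$

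*Proof.* Choose $\alpha$ uniformly, and put $\omega_r(z)=q\mathbf 1\{\xi(z)\equiv r\}-1$. Summing over the $q$ residues gives
$$\sum_r\omega_r(z)\omega_r(z')=q^2\,\mathbf 1\{\xi(z)\equiv\xi(z')\}-q.$$
For $z\ne z'$, the residue of $\xi(z)-\xi(z')$ is uniform, so this has mean zero. For $z=z'$ it is at most $q^2$. Therefore
$$\mathbb E_\alpha\sum_r\sum_{|S|\le s}\widehat{\omega_r}(S)^2\le\Lambda q^22^{-m}=\Lambda/q^2 .$$
Fix $\alpha$ for which the sum is at most its mean. Cauchy–Schwarz gives $|\mathbb E[\omega_rg]|\le\sqrt\Lambda\,\|g\|/q$. ∎

We choose $\beta$ so that interpolation at the points $\rho_j(y)$ is stable.

**Lemma 11.** *There is a choice of $\beta$ such that, for all $y\in Y_0$, all $r\in[m,8m]$ and all univariate polynomials $g$ of degree less than $s$,*
$$|g(r)|\le\Lambda^4\max_{1\le j\le s}|g(\rho_j(y))|.$$

*Proof.* Choose the $\beta_j$ independently and uniformly. For each real $t$ we have $\mathbb E|\beta_i-t|^{-1/2}\le\sqrt{8/m}$. Conditioning on $\beta_j$ in the $j$-th term and using $|Y_0|\le\Lambda$, we get
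$$\mathbb E\sum_{y\in Y_0}\sum_{j=1}^s\ \prod_{i\ne j}|\rho_i(y)-\rho_j(y)|^{-1/2}\le s\Lambda\,(8/m)^{(s-1)/2}.$$
Fix $\beta$ for which the sum is at most its mean. Then, for all $y\in Y_0$ and all $j$,
$$\prod_{i\ne j}|\rho_i(y)-\rho_j(y)|\ge\frac{(m/8)^{s-1}}{s^2\Lambda^2}\ge\frac{m^{s-1}}{\Lambda^3}.$$
Also $|r-\rho_i(y)|\le1000m$. The Lagrange coefficients at $r$ thus have absolute sum at most $s\cdot1000^{s-1}\Lambda^3\le\Lambda^4$. ∎

### 3.2 Hardness for Polynomials

*Proof of Lemma 9.* Let $\deg P<s$ and $f_hP\ge-1$. Put
$$M=\|P\|,\qquad E=2+2\Lambda^2M/q.$$

**Step 1: making the radius a real variable.** Expand $P$ in the variables $\bar x_i$. By Claim 5, its absolute coefficients sum to at most $\Lambda M$. In each monomial, make the replacement
$$\prod_{i\in S}\bar v_i\ \longmapsto\ \prod_{l=0}^{|S|-1}\frac{\tau-l}{8m-l}.$$
This gives a polynomial $\widetilde P(y,\tau,z)$ of total degree less than $s$. For integer $\tau\in[0,8m]$, it is the average of $P(y,v,z)$ over $|v|=\tau$. For real $\tau\in[0,8m]$, each fraction has absolute value at most $1$ and derivative at most $1/(7m)$. Thus, for Boolean $y,z$ and such $\tau$,
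$$|\widetilde P|\le\Lambda M,\qquad|\partial_\tau\widetilde P|\le\Lambda M.$$

Define
$$Q(y,r)=\mathbb E_z\,\widetilde P(y,\,r-\xi(z),\,z).$$
This is a polynomial of total degree less than $s$ in $(y,r)$. Since $0\le\xi\le m$, it is $\Lambda M$-Lipschitz in $r$ on $[m,8m]$.

For $r$ in the grid $G=[m,8m]\cap q^{-1}\mathbb Z$, define a nonnegative measure on the pairs $(v,z)$ of radius $r$ by
$$\mu_r(v,z)=q\,2^{-m}\binom{8m}{|v|}^{-1}\mathbf 1\{|v|+\xi(z)=r\}.$$
If $\xi(z)\equiv r\bmod 1$, then $r-\xi(z)$ is an integer in $[0,8m]$. Hence
$$\int P(y,\cdot)\,d\mu_r=\mathbb E_z\big[q\,\mathbf 1\{\xi(z)\equiv r\}\,\widetilde P(y,r-\xi(z),z)\big].$$
Lemma 10 with $g=1$ shows that $\mu_r$ has total mass at most $2$. The function $z\mapsto\widetilde P(y,r-\xi(z),z)$ has degree less than $s$ and is bounded by $\Lambda M$, so the same lemma gives
$$\Big|\int P(y,\cdot)\,d\mu_r-Q(y,r)\Big|\le\Lambda^2M/q.\tag{3}$$

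**Step 2: each unit forces an approximate root.** Let $j\ge1$ and $y\in Y_j$. By (2), no other unit can fire at this address. Since $\rho_j(y)\in[2m,4m]$, there are consecutive points of $G$ with $r^-\le\rho_j(y)<r^+$.

On the support of $\mu_{r^-}$ we have $f_h=-1$, so $P\le1$. On the support of $\mu_{r^+}$ we have $f_h=1$, so $P\ge-1$. By (3),
$$Q(y,r^-)\le2+\Lambda^2M/q,\qquad Q(y,r^+)\ge-2-\Lambda^2M/q.$$
The Lipschitz bound now gives $|Q(y,\rho_j(y))|\le E$ for all $y\in Y_j$.

**Step 3: collecting the roots at one address.** Since $\rho_j$ is affine, $y\mapsto Q(y,\rho_j(y))$ has degree less than $s$. By Claim 5(1), it is at most $\Lambda E$ in absolute value at *every* address $y$. Apply Lemma 11 to $Q(y,\cdot)$ to get
$$|Q(y,r)|\le\Lambda^5E\qquad\text{for all }y\in Y_0,\ r\in[m,8m].\tag{4}$$

**Step 4: returning to $P$.** Fix $y\in Y_0$. No unit fires at this address, so $P\le1$ and hence $|P|\le2-P$ there. By (3) and (4), for every $r\in G$,
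$$\int|P(y,\cdot)|\,d\mu_r\le4+\Lambda^5E+\Lambda^2M/q\le2\Lambda^5E.$$

The measure $q^{-1}\sum_{r\in G}\mu_r$ gives each pair with $m\le|v|\le7m$ at least its uniform probability $2^{-9m}$. By Hoeffding's inequality, the remaining pairs have uniform probability at most $2e^{-9m/4}\le1/q$. As $|G|\le8mq$,
$$\mathbb E_{v,z}|P(y,v,z)|\le16m\Lambda^5E+M/q\le\Lambda^6E.$$

Apply Claim 5(2) in the variables $(v,z)$, and then Claim 5(1) in the variables $y$. This yields
$$M\le\Lambda^8E=2\Lambda^8+2\Lambda^{10}M/q\le2\Lambda^8+M/2.$$
Thus $M\le4\Lambda^8\le2^{186s}$. ∎

### 3.3 Hardness for Arbitrary Features

Replace each input coordinate by a block of $\kappa$ coordinates. A *pattern* $\pi=(J,\zeta)\in[\kappa]^{n_0}\times\{-1,1\}^{n_0}$ maps $X\in\{-1,1\}^{n_0\times\kappa}$ to the point with coordinates $\pi(X)_i=\zeta_iX_{i,J_i}$. Composing a network with a pattern preserves its width, sparsity and scales.

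**Lemma 12.** *Let $f:\{-1,1\}^{n_0}\to\{-1,1\}$. Suppose that every $P$ of degree less than $s$ with $fP\ge-1$ satisfies $\|P\|\le\Gamma$. Then $\mathrm{dc}(\{f\circ\pi\}_\pi)\ge\kappa^{s/2}/(\Gamma+1)$.*

*Proof.* Let $D$ be the dimension complexity, and take unit vectors $U_X,V_\pi$ from Lemma 6. For independent uniform $X$ and $\pi$, define
$$p(x)=\mathbb E\big[\langle U_X,V_\pi\rangle\ \big|\ \pi(X)=x\big].$$
Then $fp\ge0$, and
$$\|p\|\ge\mathbb E[fp]=\mathbb E|\langle U_X,V_\pi\rangle|\ge\mathbb E\langle U_X,V_\pi\rangle^2=1/D.$$

We claim that $\|p-P\|\le\delta:=\kappa^{-s/2}$ for some $P$ of degree less than $s$. By linear programming duality, it suffices to show that $\mathbb E[\psi p]\le\delta$ whenever $\mathbb E|\psi|\le1$ and $\widehat\psi(S)=0$ for all $|S|<s$.

Let $S_J=\{(i,J_i):i\in S\}$. Let $\widehat U$ and $\widehat V_J$ be the vector-valued Fourier transforms of $X\mapsto U_X$ and $\zeta\mapsto V_{(J,\zeta)}$. Since $|\widehat\psi(S)|\le1$,
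$$\mathbb E[\psi p]=\sum_{|S|\ge s}\widehat\psi(S)\,\mathbb E_J\langle\widehat U(S_J),\widehat V_J(S)\rangle\le\Big(\mathbb E_J\sum_{|S|\ge s}\|\widehat U(S_J)\|_2^2\Big)^{1/2}\Big(\mathbb E_J\sum_S\|\widehat V_J(S)\|_2^2\Big)^{1/2}.$$
The second factor is $1$ by Parseval's identity. A given set of coordinates can equal $S_J$ for at most one $S$, and then does so with probability $\kappa^{-|S|}$. So the first factor is at most $\delta$, again by Parseval. This proves the claim.

Now $f\cdot(P/\delta)\ge-1$, so $\|P\|\le\Gamma\delta$. Therefore $1/D\le\|p\|\le(\Gamma+1)\delta$. ∎

*Proof of Theorem 8.* For the upper bounds, let $\theta>0$ be smaller than every positive pre-activation on the cube. At most one factor of
$$-\prod_{j:\,u_j>0}(\theta-\phi_j(x))$$
is negative, and one is negative exactly when $h(x)>0$. So this polynomial sign-represents $f_h$. There are at most $(en/s)^s$ monomials of degree at most $s$.

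For the lower bounds, take $h$ from Lemma 9. If a polynomial of degree less than $s$ sign-represented $f_h$, its large positive multiples would contradict that lemma. Next, apply Lemma 12 with $\kappa=\lfloor n/n_0\rfloor\ge n/(2n_0)$. It gives dimension complexity at least $2^{-187s}\kappa^{s/2}\ge(cn/s)^{s/2}$. Unused input coordinates affect neither bound. ∎

**Corollary 13.** *Let $n\ge10^6s$. Let $\Phi$ be either the set of monomials of degree less than $s$, or any set of fewer than $(cn/s)^{s/2}-1$ functions on the cube. There are $h\in\mathcal E_{n,s,1}$ and distributions $\mathcal D,\mathcal D'$ such that:*

1. *Under $\mathcal D$, the sign $f_h$ is balanced and orthogonal to every feature in $\Phi$.*
2. *Under $\mathcal D'$, the network $h$ has positive variance and zero covariance with every feature. Its least-squares fit over $\Phi\cup\{1\}$ is therefore constant.*

*Proof.* For one of the networks above, no combination of $\Phi\cup\{1\}$ sign-represents $f_h$. Gordan's theorem of the alternative gives $\mathcal D$.

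Choose $\theta>0$ below every positive value of $h$, so that $h-\theta$ has sign $f_h$. Set $\mathcal D'(x)\propto\mathcal D(x)/|h(x)-\theta|$. Under $\mathcal D'$, the nowhere-zero function $h-\theta$ is orthogonal to $\Phi\cup\{1\}$. ∎

## 4 Learning Separated Networks under General Distributions

Let $A_j$ be the set of inputs on which unit $j$ is active, and discard units with $A_j=\emptyset$.

**Definition 14.** For $0<\gamma\le1$, a network is *$\gamma$-separated* if for all $i\ne j$ there is $g\in[-1,1]^n$ with $\langle g,x-x'\rangle\ge\gamma n$ for all $x\in A_i$ and $x'\in A_j$.

In Section 3, take $g=(a_i-a_j)/2$ on the address block and zero elsewhere. Then $\langle g,x\rangle=\Delta(y,a_j)-\Delta(y,a_i)$. By (2), this is at least $316m$ on $A_i$ and at most $-316m$ on $A_j$. Patterns preserve this gap. Hence for $s=\lfloor cn/4\rfloor$, the hard networks are $\gamma$-separated for an absolute constant $\gamma$.

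**Theorem 15.** *The following hold for $\gamma$-separated networks $h\in\mathcal E_{n,s,1}$ and $0<\varepsilon<1/2$.*

1. *There is a random feature map of dimension $n(s/\varepsilon)^{O(1/\gamma^2)}$ such that, for every $h$ and every distribution, the best linear classifier for $f_h$ has expected error at most $\varepsilon$.*
2. *Under every distribution, a randomized SQ algorithm learns $f_h$ to error $\varepsilon$ with probability at least $4/5$. Its running time and inverse tolerance are $(ns/\varepsilon)^{O(1/\gamma^2)}$.*
3. *If all pre-activations take integer values in $[-2^t,2^t]$, where $t\ge1$, then $\deg_\pm(f_h)=O((t+\log s)/\gamma^2)$.*

Part 3 shows that the bit length in Theorem 8 is optimal for separated networks of linear width and degree.

If $u_j>0$, let $f_j$ be the halfspace that equals $1$ exactly on $A_j$. Otherwise let $f_j\equiv-1$. All three parts use the following router.

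**Lemma 16.** *Sample $\ell=\lceil8\gamma^{-2}\ln(s/\eta)\rceil$ coordinates independently and uniformly. There is a rule $R$, which reads only these coordinates and outputs a unit, such that $\Pr[f_{R(x)}(x)\ne f_h(x)]\le\eta$ for every $x$.*

*Proof.* For each pair of units, estimate $\langle g,x\rangle/n$ from the sample. Choose the winner of the pair by comparing the estimate with the midpoint of the gap. Output a unit that wins all its comparisons, or a fixed unit if there is none.

If $x\in A_j$, Hoeffding's inequality shows that $j$ loses a given comparison with probability at most $e^{-\ell\gamma^2/8}\le\eta/s$. If it loses none, then $f_{R(x)}(x)=f_j(x)=f_h(x)$. If no unit is active at $x$, every $f_j(x)$ equals $f_h(x)=-1$. ∎

*Proof of Theorem 15.* The sampled coordinates divide the cube into at most $2^\ell$ cells, which do not depend on $h$. On each cell, $f_{R(x)}(x)$ is a halfspace.

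For part 1, take $\eta=\varepsilon$. Use as features the products of the cell indicators with $1,x_1,\dots,x_n$.

For part 2, we use the following result of Blum et al. (1998) and Dunagan and Vempala (2008). Halfspaces on the cube can be learned to error $\varepsilon/3$ under any distribution, in time $\mathrm{poly}(n/\varepsilon)$, from $[-1,1]$-valued statistical queries of tolerance $\tau=1/\mathrm{poly}(n/\varepsilon)$. Repetition and testing reduce the failure probability to $2^{-\ell}/10$, with $\tau$ independent of $\ell$.

Take $\eta=\varepsilon\tau/120$. With probability at least $9/10$, the routed classifier has error at most $10\eta$. In that event, the cells where its conditional error exceeds $\tau/4$ have total mass at most $\varepsilon/3$.

Estimate the cell masses to within $\varepsilon2^{-\ell}/12$, and discard cells whose estimate is below $\varepsilon2^{-\ell}/4$. This loses mass at most $\varepsilon/3$. In every remaining cell, run the halfspace learner up to its time bound. Answer its conditional queries to accuracy $\tau/2$, which needs tolerance $\Omega(\tau\varepsilon2^{-\ell})$. If the cell has conditional routing error at most $\tau/4$, these are valid $\tau$-accurate answers for its halfspace. With probability at least $9/10$, all runs in such cells succeed, and the total error is then at most $\varepsilon$.

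For part 3, let $p_j=\phi_j-\frac12$ if $u_j>0$, and $p_j=-\frac12$ otherwise. Take $\eta=2^{-t-3}$, and average over the sample to define $P(x)=\mathbb E\,p_{R(x)}(x)$. This has degree at most $\ell+1$, and
$$f_hP\ge(1-\eta)/2-\eta(2^t+1)>0.\qquad∎$$

## 5 The Low-Degree Algorithm over the Uniform Distribution

The best squared error of a degree-$d$ approximation to $h$ is $\mathrm{tail}_d(h)=\sum_{|S|>d}\widehat h(S)^2$. Theorem 4 follows by solving the bounds below for $d$.

**Theorem 17.** *Let $1\le k\le s$, $d\ge1$ and $L=\ln(4s/k)$. Every $h\in\mathcal E_{n,s,k}$ of weight scale at most $W$ satisfies*
$$\mathrm{tail}_d(h)=O\big(k^2W^2\min\{d^{-1},\ \sqrt L\,d^{-3/2}\}\big).$$
*If $n\ge4d$, some such $h$ has $\mathrm{tail}_d(h)=\Omega(k^2W^2d^{-3/2})$. If also $2^{d+1}\le s/k$, some such $h$ has $\mathrm{tail}_d(h)=k^2W^2/(d+1)$.*

The upper bound applies the noise sensitivity approach of Awasthi et al. to the derivatives of $h$. The two examples are standard.

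*Proof.* Absorb $|u_j|$ into unit $j$, so that $u_j=\pm1$ and $\|w_j\|_2\le W$. Let $g_j=\sigma(\phi_j)$ and $p_j=\Pr[\phi_j>0]$, so $\sum_jp_j\le k$. Write $D_ig(x)=\frac12\big(g(x^{i\to1})-g(x^{i\to-1})\big)$. For $\tau$ uniform in $[-1,1]$,
$$D_ig_j(x)=w_{ji}\,\mathbb E_\tau\,\mathbf 1\{\phi_j(x^{i\to\tau})>0\}.\tag{5}$$
Each indicator is a halfspace of measure at most $2p_j$, because it vanishes unless unit $j$ is active at $x$ or at $x^{\oplus i}$. For the same reason, at most $2k$ of the values $D_ig_j(x)$ are nonzero for given $i$ and $x$. Cauchy–Schwarz gives
$$d\cdot\mathrm{tail}_d(h)\le\sum_i\mathbb E(D_ih)^2\le2k\sum_{i,j}2p_jw_{ji}^2\le4k^2W^2 .$$

For the second upper bound, obtain $x'$ from $x$ by flipping each bit with probability $1/(2d)$. A halfspace $H$ of measure $p$ satisfies
$$\Pr[H(x)\ne H(x')]=O(\lambda(p)/\sqrt d).\tag{6}$$
This follows by the argument of Peres (2004). Start from a uniform point, place its coordinates independently in $2d$ buckets, and multiply each bucket by a random sign. Flipping one random bucket produces the pair $(x,x')$. As a function of the bucket signs, $H$ is a halfspace whose measure has mean $p$. Lemma 7 and the concavity of $\lambda$ give (6).

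Every function $g$ satisfies
$$\mathbb E(g(x)-g(x'))^2=2\sum_S\big(1-(1-1/d)^{|S|}\big)\widehat g(S)^2\ge\sum_{|S|\ge d}\widehat g(S)^2 .$$
At most $4k$ units contribute to $D_ih(x)-D_ih(x')$. By (5), (6) and Jensen's inequality,
$$d\cdot\mathrm{tail}_d(h)\le\sum_i\mathbb E\big(D_ih(x)-D_ih(x')\big)^2\le O\Big(\frac{kW^2}{\sqrt d}\Big)\sum_j\lambda(2p_j).$$
The last sum is at most $s\lambda(2k/s)=2k\sqrt L$.

For the first example, let $N=4d$ and take $k$ copies of the unit $\frac W{\sqrt N}\sigma(x_1+\dots+x_N)$. For $i\le N$, the derivative $D_ih$ is $\frac{kW}{2\sqrt N}(1+\mathrm{Maj}_{N-1})$ in the other variables. Majority has Fourier weight $\Omega(l^{-3/2})$ at each odd level $l\le N-1$ (O'Donnell, 2014, Section 5.3). So $h$ has weight $\Omega(k^2W^2l^{-5/2})$ at level $l+1$. Sum over odd $l\in[d,3d]$.

For the second example, take $k$ copies of $\frac W{\sqrt{d+1}}\sigma(\langle a,x\rangle-d)$ for each $a\in\{-1,1\}^{d+1}$, with output sign $\prod_ia_i$. This network is $k$-sparse and equals $kW/\sqrt{d+1}$ times a parity of $d+1$ bits. ∎

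## 6 Discussion & Future Directions

Under the uniform distribution, activation sparsity bounds the approximation degree independently of the width. Under general distributions, even with one active unit, the degree needed to correlate with the output can equal the width.

Our lower bounds concern exact linear representation and correlation with fixed features. They are not hardness results for arbitrary algorithms, and the variance in Corollary 13 may be exponentially small relative to $W^2$. We do not settle the distribution-free complexity of $\mathcal E_{n,s,1}$ without separation.

Three quantitative questions also remain. The first is whether polynomial width and $O(\log n)$-bit weights force sublinear threshold degree throughout $\mathcal E_{n,s,1}$. The second is whether the exponent $s/2$ in Theorem 8 can be raised to $s$. The third is to close the gap of at most $L^{1/3}$ in Theorem 4.

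## References

- P. Awasthi, N. Dikkala, P. Kamath and R. Meka. Learning neural networks with sparse activations. *COLT*, 2024.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian and X. Wang. A theoretical view on sparsely activated networks. arXiv:2208.04461, 2022.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.
- M. Bun, N. Mande and J. Thaler. Sign-rank can increase under intersection. *ICALP*, 2019.
- A. Chattopadhyay and N. Mande. A short list of equalities induces large sign rank. *FOCS*, 2018.
- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.
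- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- A. Klivans and R. Servedio. Learning DNF in time $2^{\widetilde O(n^{1/3})}$. *JCSS*, 2004.
- X. Li, Z. Sha, J. Jiang, J. Gao and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- Z. Li et al. The lazy neuron phenomenon: on emergence of activation sparsity in transformers. *ICLR*, 2023.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
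- Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
- A. Razborov and A. Sherstov. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 2010.
- A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
- A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.
- A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of AC$^0$. *STOC*, 2019.
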